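\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[ruled,linesnumbered,lined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{AdaSAM Revisited: A One-Lemma Convergence Proof for Sharpness-Aware Minimization with Adaptive Learning Rate and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaSAM feeds the perturbed gradient of sharpness-aware minimization (SAM) into the AMSGrad optimizer. Sun et al.\ proved that it converges at the rate $\mathcal{O}(1/\sqrt{bT})$ on smooth stochastic non-convex problems, where $b$ is the mini-batch size and $T$ is the number of iterations. Their proof tracks the interactions of the perturbation, the adaptive learning rate and the momentum through ten lemmas. In this paper, we prove their theorem in about a page. We compare the iterates with a virtual sequence that uses the same gradients and learning rates but has no momentum. One summation by parts shows that the two sequences stay uniformly close on every sample path. Momentum and perturbation then enter only as two bounded gradient errors in a descent argument for preconditioned SGD. The assumptions are unchanged, the admissible base learning rate is four times larger, and the resulting bound is at most the original one term by term.
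\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{harpness-aware} minimization (SAM) \cite{foret} looks for flat minima by evaluating each stochastic gradient after a short ascent step. For models such as transformers, this gradient is usually handed to an optimizer with momentum and coordinate-wise learning rates. When that optimizer is AMSGrad \cite{reddi}, the method is called AdaSAM.

Sun et al.\ \cite[Theorem 1]{sun} gave an explicit non-convex convergence bound for AdaSAM, which implies a linear speedup in the mini-batch size. Three dependencies stand in the way of such a bound. The perturbation uses the same batch as the gradient, so the gradient is biased. The learning rate also depends on that batch. Finally, the momentum mixes old gradients with the new learning rate. The proof in \cite{sun} expands the one-step change of the objective into six terms, bounds each in a separate lemma, and balances the results by tuning six free parameters.

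In this paper, we remove the momentum before the objective is expanded or any expectation is taken. Momentum only postpones the application of each gradient. Since the learning rates of AMSGrad never increase, the total displacement caused by this postponement has a bound that does not depend on time. It is therefore enough to study a momentum-free sequence whose gradients are evaluated slightly away from its current point. The SAM perturbation is a displacement of the same kind, and one inequality handles both.

Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the AdaSAM convergence theorem that consists of one deterministic lemma and one descent inequality.
\item The proof recovers the full explicit bound of \cite{sun}, with smaller constants and two fewer error terms, on a larger range of learning rates.
\end{itemize}

\section{Preliminary and Related Work}

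This section fixes the setting and identifies the earlier ideas on which the proof draws.

\subsection{Problem Setup}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\E_{\xi\sim D}f_\xi(x),
\end{equation}
where the losses $f_\xi$ are smooth, convexity is not assumed, and $f^*:=\inf f$ is finite. A finite sum corresponds to a uniform distribution $D$. For a mini-batch $B$ of $b$ samples, let $f_B=\frac1b\sum_{\xi\in B}f_\xi$.

\paragraph{Notations}
The Euclidean norm is $\|\cdot\|$, and $\odot$ is the coordinate-wise product. Roots, reciprocals, maxima and inequalities of vectors are also coordinate-wise, with scalars read as constant vectors. We write $\E_t$ for the expectation conditional on the batches drawn before iteration $t$.

\subsection{Related Work}

\paragraph{Sharpness-aware minimization}
SAM is due to Foret et al.\ \cite{foret}. Andriushchenko and Flammarion \cite{andriushchenko} analyze its unnormalized form. Si and Yun \cite{si} show that normalized SAM with a fixed radius has, in general, an unavoidable residual error. Khanh et al.\ \cite{khanh} treat SAM as an inexact gradient method, as do Adly and Le \cite{adly}, and we adopt this view of the perturbation. LightSAM \cite{cheng} adapts both the radius and the learning rate and needs no gradient bound. It is a different algorithm, and its rate has a logarithmic factor. For the AdaSAM bound itself, the only earlier proof we know is that of \cite{sun}.

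\paragraph{Adaptive optimizer}
Reddi et al.\ \cite{reddi} introduced AMSGrad, and Chen et al.\ \cite{chen} and Zhou et al.\ \cite{zhou} analyzed it on non-convex problems. A standard device in this literature, used also in \cite{sun}, replaces the current learning rate by the previous one and telescopes the error. We use it too. Li et al.\ \cite{li} prove a linear speedup for distributed AMSGrad with compression. Surendran et al.\ \cite{surendran} allow biased gradients in AMSGrad and obtain the rate $\mathcal{O}(\log T/\sqrt T)$ plus a bias term.

\paragraph{Momentum acceleration}
The usual tool for momentum is the extrapolated point $z_t=x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$; see \cite{yang,chen,zhou,sun}. It cancels the momentum exactly when the learning rate is constant, but leaves a remainder otherwise. Alacaoglu et al.\ \cite{alacaoglu} simplify the AMSGrad analysis by solving the momentum recursion for the gradient and telescoping, which avoids $z_t$. Our lemma starts from the same identity. Their non-convex bound concerns unbiased gradients and does not improve with the batch size. Our virtual sequence is an instance of the perturbed iterates of Mania et al.\ \cite{mania} and of the error-feedback framework of Stich and Karimireddy \cite{stich}, which were developed for delays and compression. The point of the present paper is that, for AdaSAM, Abel's summation by parts bounds the error of this sequence well enough to give the whole theorem of \cite{sun}.

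\section{Methodology}

We recall the algorithm, state the convergence bound and compare it with the original, and then outline the proof.

\subsection{AdaSAM Algorithm}

Algorithm~\ref{alg} is the method of \cite{sun} for Problem~\eqref{eq:problem}. It computes two gradients on each batch: $s_t$ determines the perturbation, and $g_t$ drives the AMSGrad update.

\begin{algorithm}[h]
\caption{AdaSAM \cite{sun}}\label{alg}
\KwIn{$x_0\in\R^d$; $\gamma,\epsilon>0$; $\rho\ge0$; $\beta_1\in[0,1)$; $\beta_2\in[0,1]$; $m_{-1}=v_{-1}=0$; $\hat v_{-1}=\epsilon^2$.}
\For{$t=0,1,\dots,T-1$}{
Draw a mini-batch $B_t$ of size $b$, independently of the past\;
$s_t=\nabla f_{B_t}(x_t)$\;
$\delta_t=\rho\,s_t/\|s_t\|$, with $\delta_t=0$ if $s_t=0$\;
$g_t=\nabla f_{B_t}(x_t+\delta_t)$\;
$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$\;
$v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t$\;
$\hat v_t=\max(\hat v_{t-1},v_t)$ and $\eta_t=1/\sqrt{\hat v_t}$\;
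$x_{t+1}=x_t-\gamma\,\eta_t\odot m_t$\;
}
\end{algorithm}

\subsection{Convergence Analysis}

We work under the three assumptions of \cite{sun}.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
The gradients of $f$ and of every $f_\xi$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Bounded variance}]\label{as:var}
For every $x$, the sample gradient $\nabla f_\xi(x)$ and the mini-batch gradient $\nabla f_B(x)$ have mean $\nabla f(x)$, and $\E\|\nabla f_B(x)-\nabla f(x)\|^2\le\sigma^2/b$.
\end{assumption}

\begin{assumption}[\textbf{Bounded gradients}]\label{as:grad}
There is a constant $G\ge\epsilon$ such that $\|\nabla f_\xi(x)\|_\infty\le G$ for all $x$ and $\xi$.
\end{assumption}

\begin{remark}
The normalization $G\ge\epsilon$ can always be met by enlarging $G$. It is implicit in \cite{sun}, whose Lemma~3 asserts $1/G\le\eta_t\le1/\epsilon$. It is also needed there: if $G<\epsilon$, $f_\xi\equiv0$ and $\sigma=\rho=\beta_1=0$, the right side of \eqref{eq:original} below is negative. The value of $v_{-1}$ is left open in \cite{sun}, and our proof works for any $0\le v_{-1}\le G^2$.
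\end{remark}

The analysis follows the virtual sequence
\begin{equation}\label{eq:y}
y_0=x_0,\qquad y_{t+1}=y_t-\gamma\,\eta_t\odot g_t,
\end{equation}
where $g_t$ and $\eta_t$ are the vectors that Algorithm~\ref{alg} computes along its own trajectory. The steps of $x_t$ and $y_t$ can differ by order $\gamma$ at every iteration, but these differences do not accumulate. We will show that $\|x_t-y_t\|$ never exceeds
\begin{equation}\label{eq:R}
R:=\frac{\beta_1}{1-\beta_1}\cdot\frac{\gamma G\sqrt d}{\epsilon}.
\end{equation}
Momentum thus acts as a second perturbation radius, next to $\rho$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:smooth}--\ref{as:grad} hold and let $0<\gamma\le\frac{\epsilon}{4L}$. For every $T\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac{2G(f(x_0)-f^*)}{\gamma T}+\frac{2G\gamma L\sigma^2}{b\epsilon^2}+\Psi,
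\end{equation}
where
\begin{equation}\label{eq:psi}
\Psi=\frac{7GL^2\rho^2}{2\epsilon}
+\frac{2dG^3}{T}\Big(\frac1\epsilon-\frac1G\Big)
+\frac{3\gamma^2L^2\beta_1^2\,dG^3}{(1-\beta_1)^2\epsilon^3}.
\end{equation}
\end{theorem}

For comparison, \cite[Theorem 1]{sun} states that, for $\gamma\le\frac{\epsilon}{16L}$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le{}&\frac{2G(f(x_0)-f^*)}{\gamma T}+\frac{8G\gamma L\sigma^2}{b\epsilon^2}\nonumber\\
&+\frac{45GL^2\rho^2}{\epsilon}
+\frac{2dG^3}{(1-\beta_1)T}\Big(\frac1\epsilon-\frac1G\Big)
+\frac{6\gamma^2L^2\beta_1^2\,dG^3}{(1-\beta_1)^2\epsilon^3}\nonumber\\
&+\Big(4+\frac{\beta_1^2}{(1-\beta_1)^2}\Big)\frac{2\gamma LdG^3}{T}\Big(\frac1{\epsilon^2}-\frac1{G^2}\Big)
+\frac{8G\gamma L^2\rho^2}{\epsilon^2}.\label{eq:original}
\end{align}
The five terms of \eqref{eq:main}--\eqref{eq:psi} are, in order, at most the first five terms of \eqref{eq:original}. The last two terms of \eqref{eq:original} are nonnegative. Hence Theorem~\ref{thm} implies \eqref{eq:original} for all admissible parameters. Substitution into \eqref{eq:main} also recovers the speedup of \cite[Corollary 1]{sun}.

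\begin{corollary}[\textbf{Linear speedup}]
In Theorem~\ref{thm}, take $\gamma=c\sqrt{b/T}\le\frac{\epsilon}{4L}$ for a fixed $c>0$, and $\rho=\mathcal{O}((bT)^{-1/4})$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2=\mathcal{O}\Big(\frac1{\sqrt{bT}}+\frac bT\Big),
\]
which is $\mathcal{O}(1/\sqrt{bT})$ once $T\ge b^3$.
\end{corollary}

\begin{remark}
The only property of the perturbation that the proof uses is $\|\delta_t\|\le\rho$. Its direction may depend on the current batch in any way. For a deterministic schedule of radii $\rho_t$, the same proof gives \eqref{eq:main} with $\rho^2$ replaced by $\frac1T\sum_{t<T}\rho_t^2$.
\end{remark}

\subsection{Proof Sketch}

The complete proof is in the Appendix. Summation by parts writes each coordinate of $x_t-y_t$ as a combination of past momenta, with nonnegative weights of total at most $\frac{\gamma\beta_1}{(1-\beta_1)\epsilon}$. This gives $\|x_t-y_t\|\le R$. We then apply smoothness along $y_t$ and replace $\eta_t$ by $\eta_{t-1}$, at a cost that telescopes. After conditioning, the linear term pairs $\nabla f(y_t)$ with $\E_tg_t$. These vectors lie within $LR$ and $L\rho$ of $\nabla f(x_t)$, so completing a square yields the descent.

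Three parts of the argument in \cite{sun} are thereby avoided.
\begin{itemize}
\item The increment of $z_t$ contains a multiple of $(\eta_{t-1}-\eta_t)\odot m_{t-1}$, which must be estimated in both the linear and the quadratic term. The increment of $y_t$ contains no momentum, and $\beta_1$ enters only through the number $R$.
\item The bias is handled in \cite{sun} through an intermediate gradient at $x_t+\rho\nabla f(x_t)/\|\nabla f(x_t)\|$, which occurs in three lemmas. We compare $g_t$ directly with the unbiased gradient $s_t$ on the same batch.
\item In the quadratic term, monotonicity lets us replace $\eta_t$ by $\eta_{t-1}$ at no cost. The sum $\sum_t\|\eta_t-\eta_{t-1}\|^2$ never arises.
\end{itemize}

\section{Conclusion}

The convergence theorem for AdaSAM follows from a descent argument for preconditioned SGD with two bounded gradient errors. One comes from the SAM radius, and the other from the distance to a momentum-free sequence. The bound on that distance uses bounded gradients and non-increasing learning rates, so the argument does not cover Adam without the maximum step.

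\appendices
\section{Proof of the Main Result}

Put $\eta_{-1}=1/\epsilon$. Averaging preserves the bound of Assumption~\ref{as:grad}, so every coordinate of $\nabla f$, $g_t$ and $m_t$ is at most $G$ in absolute value. Likewise $v_t\le G^2$, and hence $\epsilon^2\le\hat v_{t-1}\le\hat v_t\le G^2$. Together with Assumption~\ref{as:smooth}, this gives
\begin{equation}\label{eq:basic}
\frac1G\le\eta_t\le\eta_{t-1}\le\frac1\epsilon,
\qquad
\|g_t-s_t\|\le L\rho .
\end{equation}
Define $\ip{p}{q}_{[t]}=\ip{p}{\eta_{t-1}\odot q}$. The associated norm satisfies
\begin{equation}\label{eq:norms}
\|p\|^2/G\le\|p\|_{[t]}^2\le\|p\|^2/\epsilon .
\end{equation}
This inner product and the points $x_t,y_t$ are determined before $B_t$ is drawn. All steps are bounded, so the expectations below are finite.

\begin{proof}[Proof of Theorem~\ref{thm}]
By smoothness and \eqref{eq:y},
\[
f(y_{t+1})\le f(y_t)-\gamma\ip{\nabla f(y_t)}{\eta_t\odot g_t}+\frac{\gamma^2L}{2}\|\eta_t\odot g_t\|^2 .
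\]
By \eqref{eq:basic}, replacing $\eta_t$ by $\eta_{t-1}$ changes the linear term by at most $\gamma G^2(\|\eta_{t-1}\|_1-\|\eta_t\|_1)$, and $\|\eta_t\odot g_t\|^2\le\|g_t\|_{[t]}^2/\epsilon$. Thus $V_t:=f(y_t)+\gamma G^2\|\eta_{t-1}\|_1$ satisfies
\begin{equation}\label{eq:descent}
\E_tV_{t+1}\le V_t-\gamma\ip{\nabla f(y_t)}{\E_tg_t}_{[t]}+\frac{\gamma^2L}{2\epsilon}\,\E_t\|g_t\|_{[t]}^2 .
\end{equation}

Let $h=\nabla f(x_t)=\E_ts_t$, and write $\nabla f(y_t)=h+u$ and $\E_tg_t=h+w$. Then $\|u\|\le LR$ by Lemma~\ref{lem} below, and $\|w\|\le L\rho$ by \eqref{eq:basic}. In any inner product space,
\[
\ip{h+u}{h+w}=\tfrac34\|h\|^2-\tfrac32\big(\|u\|^2+\|w\|^2\big)+\big\|\tfrac12h+u+w\big\|^2+\tfrac12\|u-w\|^2 .
\]
Dropping the last two squares and using \eqref{eq:norms}, we get
\begin{equation}\label{eq:first}
\ip{\nabla f(y_t)}{\E_tg_t}_{[t]}\ge\frac34\|h\|_{[t]}^2-\frac{3L^2}{2\epsilon}(R^2+\rho^2).
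\end{equation}
Since $\E_t\|s_t\|_{[t]}^2=\|h\|_{[t]}^2+\E_t\|s_t-h\|_{[t]}^2$, Assumption~\ref{as:var}, \eqref{eq:basic} and \eqref{eq:norms} give
\begin{equation}\label{eq:second}
\E_t\|g_t\|_{[t]}^2\le2\E_t\|s_t\|_{[t]}^2+2\E_t\|g_t-s_t\|_{[t]}^2
\le2\|h\|_{[t]}^2+\frac2\epsilon\Big(\frac{\sigma^2}{b}+L^2\rho^2\Big).
\end{equation}

Insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:descent}. Using $\gamma L/\epsilon\le1/4$ and \eqref{eq:norms}, we obtain
\[
\frac{\gamma}{2G}\|\nabla f(x_t)\|^2
\le\gamma\Big(\frac34-\frac{\gamma L}{\epsilon}\Big)\|h\|_{[t]}^2
\le V_t-\E_tV_{t+1}+\frac{\gamma^2L\sigma^2}{b\epsilon^2}
+\frac{\gamma L^2}{\epsilon}\Big(\frac32R^2+\frac74\rho^2\Big).
\]
Take expectations and sum over $t=0,\dots,T-1$. The potential telescopes, and
\[
V_0-V_T\le f(x_0)-f^*+\gamma G^2d\Big(\frac1\epsilon-\frac1G\Big).
\]
Multiplying by $2G/(\gamma T)$ and substituting \eqref{eq:R} gives \eqref{eq:main}.
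\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem}
On every sample path, $\|x_t-y_t\|\le R$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. The momentum recursion can be written as $g_k-m_k=\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1})$. For $t\ge1$, summation by parts with $m_{-1}=0$ therefore gives
\[
x_t-y_t=\gamma\sum_{k=0}^{t-1}\eta_k\odot(g_k-m_k)
=\frac{\gamma\beta_1}{1-\beta_1}\Big(\eta_{t-1}\odot m_{t-1}+\sum_{k=0}^{t-2}(\eta_k-\eta_{k+1})\odot m_k\Big).
\]
By \eqref{eq:basic}, the weights $\eta_{t-1}$ and $\eta_k-\eta_{k+1}$ are nonnegative, and their sum is $\eta_0\le1/\epsilon$. Since $\|m_k\|_\infty\le G$, each coordinate of the vector in parentheses is at most $G/\epsilon$ in absolute value. Its Euclidean norm is then at most $G\sqrt d/\epsilon$, as required.
\end{proof}

\end{document}
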